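# Almost Linear Category Proliferation in Fully Trained Fuzzy ARTMAP on Noise-Free Problems With One Small Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal approximation guarantees that a suitable Fuzzy ARTMAP network exists, but it does not say what network the learning algorithm builds. We study the standard fast-learning algorithm with a fixed choice parameter $\alpha>0$ and a fixed baseline vigilance below one. We consider noise-free problems in which a geometrically small class adjoins a connected region of positive density containing a much larger piece of another class. With high probability, training to a steady state on $n$ random examples then produces at least $cn/\ln n$ categories, for every order of presentation. In one dimension it produces at least $cn$. This happens even for targets that sixteen categories represent exactly, and a single stray example with a label of its own is enough to cause it. For a one-dimensional stray example problem, with zero vigilance and $n^{-1/3}\le\alpha\le(\ln n)^{-3}$, the number of categories in use has exact order $\alpha n/\ln(1/\alpha)$. On-line learning of a small-class problem creates at least $c\sqrt n$ categories and fails to predict at least as often, even in cases where the classes have a positive margin.

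**Keywords:** Adaptive Resonance Theory, Category Proliferation, Choice Parameter, Machine Learning, Universal Function Approximation.

## I. Introduction

Sigmoid networks and radial basis function networks have long been known to be universal approximators [1], [2]. Verzi, Heileman, Georgiopoulos and Anagnostopoulos [3] established the same property for networks built from Fuzzy ART [4], including Fuzzy ARTMAP [5]. Their weights are assigned by hand, with one category for each dyadic interval. They closed by pointing to the number of categories, and to practical learning, as the remaining issues.

The tendency of Fuzzy ARTMAP to create too many categories is called *category proliferation*, and it has motivated many variants of the architecture [6]. It is usually attributed to noisy labels or overlapping classes [7], [8], and the evidence for it is mainly experimental. Theoretical work has bounded training time in special parameter ranges [9], [10]. The work closest to this paper describes how the choice parameter determines the order in which categories are searched [11], and which regions of the input space a category can claim [12]. We know of no earlier proof that training on random examples forces polynomial growth on a fixed noise-free problem that a bounded network solves exactly.

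In this paper we will show that the growth can be almost linear, whatever the order of presentation. The result applies to fast learning with a positive choice parameter, continued until the weights stop changing, on the *unbalanced* problems of Definition 1. For example, let the target be the indicator of $[0,1/16)$, let the inputs be uniform on $[0,1]$, and take baseline vigilance $\rho\le5/8$ and choice parameter $0<\alpha\le2/3$. The sixteen dyadic categories of [3] compute this target exactly, and no example would change their weights. Yet with high probability, every steady state that learning can reach from $n$ examples uses at least $cn$ categories.

The cause is that a small category wins some inputs lying inside a larger neighbor. If their labels differ, the error creates a new category, which repairs it. The new category then grows by learning examples that it predicts correctly. In growing it loses its advantage, and the error returns. The cycle ends only when category sizes are so closely spaced that no training example can move any of them.

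Two ideas are borrowed. The counting step in Theorem 1 is the sample compression argument of Littlestone and Warmuth (see [13]). The picture of categories queueing behind one another, and the exponent $1/2$ for on-line learning, were suggested by patience sorting [14].

We first describe the architectures. Then we prove the main theorem, apply it to dyadic and smooth targets, sharpen it in one dimension, and treat on-line learning. Finally, we discuss what remains open.

## II. Fuzzy ART and Fuzzy ARTMAP

Inputs lie in $[0,1]^m$. All distances, lengths and balls refer to the $L_1$-norm $|\cdot|$. A *box* is a closed axis-parallel hyperbox. Its *size* is the sum of its side lengths, which is also its diameter.

### A. Fuzzy ART

**Category Templates.** An input $x$ is complement coded as $I=(x,x^c)$. Under fast learning, the weight vector $w_j$ of a committed $F_2$ node encodes the smallest box $R_j$ containing the inputs that the node has learned [4]. Let $s_j$ be the size of $R_j$, let $d_j(x)$ be the distance from $x$ to $R_j$, and put

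$$e_j(x)=s_j+d_j(x).$$

Then $|w_j|=m-s_j$ and $|I\wedge w_j|=m-e_j(x)$. The number $e_j(x)$ is the size of the smallest box containing $R_j$ and $x$. It is therefore at least the distance from $x$ to any point of $R_j$, and it cannot decrease as $R_j$ grows. It is 1-Lipschitz in $x$.

**Category Choice.** Given the choice parameter $\alpha>0$, a committed node has choice value

$$T_j(x)=\frac{|I\wedge w_j|}{\alpha+|w_j|}=\frac{m-e_j(x)}{\alpha+m-s_j}. \tag{1}$$

The uncommitted node has all weights equal to one, so its choice value is $T_0=m/(\alpha+2m)$. Define

$$\lambda=\frac{\alpha}{\alpha+m},\qquad \kappa_j=\frac{\alpha+m}{\alpha+m-s_j},\qquad \sigma_j(x)=\kappa_j\Big(s_j+\frac{d_j(x)}{\lambda}\Big). \tag{2}$$

Direct substitution gives $(\alpha+m)(1-T_j)=\alpha+\lambda\sigma_j$. Thus a larger choice value means a smaller *score* $\sigma_j$. Note that $\sigma_j\ge e_j$. On $R_j$ the score has the constant value $h_j=\kappa_js_j$. We call $h_j$ the *level* of the node; it is a strictly increasing function of $s_j$. We will also use the identity

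$$\frac1{T_j(x)}=1+\frac{\alpha+d_j(x)}{m-e_j(x)}\qquad\text{when } e_j(x)<m. \tag{3}$$

### B. Fuzzy ARTMAP

A *problem* consists of a probability distribution $\mu$ on $[0,1]^m$ and a Borel function $f$ from the cube to a finite set of labels. Every example $x$ carries the label $f(x)$. As in [3], each label has its own B-side node. The MAP field links each committed A-side node permanently to one label.

**Learning Algorithm.** Let $\rho\in[0,1]$ be the baseline vigilance. When $x$ is presented, a committed node is *admissible* if it passes the vigilance test $e_j(x)\le m(1-\rho)$. The uncommitted node is always admissible. The admissible node $J$ with the largest choice value is selected, with ties going to the lowest index. There are three cases.

1. If $J$ is uncommitted, it is committed with box $\{x\}$ and label $f(x)$. We say that it is *born* at $x$.
2. If $J$ has label $f(x)$, its box is replaced by the smallest box containing $R_J$ and $x$.
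3. Otherwise, match tracking raises the vigilance just above the match value of $J$. Every committed node with $e_j(x)\ge e_J(x)$ ceases to be admissible for this presentation, and the selection is repeated.

The node selected first is the *first choice* for $x$, and its label is the prediction of the network. No prediction is made if the first choice is uncommitted.

**Steady States.** A *training set of size $n$* consists of $n$ independent draws from $\mu$, possibly together with one fixed additional example. A *trained network* is obtained from the network with no committed nodes by presenting any finite sequence of training examples. The sequence may contain repetitions and may depend on the entire training set. A trained network is a *steady state* if no training example would change its weights.

Cycling through the training set always leads to a steady state. Indeed, a node cannot acquire the box of another node with the same label, because that other node would have the same match value and a larger choice value, and would have been selected instead. The examples span only finitely many boxes, so only finitely many changes can occur.

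A node is *active* if it is the first choice for some training example. We write $N$ for the number of committed nodes and $A$ for the number of active nodes. In a steady state $A\le\min\{N,n+1\}$. A lower bound on $A$ therefore survives the pruning of unused nodes.

## III. Main Results

The proof has four steps. First, we show that an input lying outside the box of its first choice always changes the network. Second, we show that learning cannot fill the interior of a large class with small boxes. Third, since a small class has only small boxes, the winning score must rise between the two classes. Wherever it is rising, the input lies outside the winning box. Finally, a network with few nodes cannot keep a random training set out of this region.

Throughout, let

$$\Gamma=\min\Big\{m(1-\rho),\ \frac{m^2}{\alpha+2m}\Big\}<\frac m2 .$$

**Definition 1:** Let $0<r\le\Gamma/6$. A problem is *unbalanced at scale $r$* if there are a connected open set $G\subset(0,1)^m$, a number $p>0$, and points $x_0,y\in G$ with $|x_0-y|\ge3r$, such that the following hold.

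- **(U1)** $\mu(E)\ge p\operatorname{vol}(E)$ for every Borel set $E\subset G$.
- **(U2)** $f$ is constant on the points of the cube within distance $10r$ of $y$.
- **(U3)** There is a *seed*. This is a point $z$ with $|z-x_0|\le\lambda r/20$, such that the points with label $f(z)$ within distance $m(1-\rho)$ of $z$ fit in a box of size $r$.

The basic case is that of one class fitting in a box of size $r$, another containing a ball of radius $10r$, and a density bounded away from zero. If the seeds have positive probability, the training set contains one except with exponentially small probability. A seed may also be the one additional example.

Fix a polygonal path $\gamma:[0,L]\to G$ from $x_0$ to $y$, parametrized by length. Fix a closed ball $B$ centered at the origin, of positive radius at most $\lambda r/20$, such that $\gamma(t)+B\subset G$ for all $t$. Define

$$v=\frac{p\,\lambda r\operatorname{vol}(B)}{40L}. \tag{4}$$

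Since $p\operatorname{vol}(B)\le1$ and $L\ge3r$, we have $0<v<1$. Let $y_1=y$, and let $y_2$ be a point of the path at distance $2.7r$ from $y$.

**Lemma 1:** The following hold in every trained network.

(a) A committed node with $e_j(x)<\Gamma$ passes the baseline vigilance test and has $T_j(x)>T_0$. If some committed node has $\sigma_j(x)<\Gamma$, then the first choice for $x$ is committed and has the least score among all committed nodes.

(b) Suppose the first choice $J$ for $x$ is committed. Then presenting $x$ either commits a new node or increases the size of some box by at least $d_J(x)$. If $J$ has the wrong label, the weights change.

In particular, in a steady state the first choice for each training example contains that example and has its label.

*Proof.* If $e_j(x)<\Gamma$, then the vigilance test is passed, and

$$T_j(x)\ge\frac{m-e_j(x)}{\alpha+m}>\frac{m-m^2/(\alpha+2m)}{\alpha+m}=T_0 .$$

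If the least score is below $\Gamma$, this applies to every node attaining it, because $e_j\le\sigma_j$. This proves (a).

If $J$ has the correct label, its size increases by $d_J(x)$. Suppose that it has the wrong label and that a committed node $k$ eventually learns $x$. Then $T_k(x)\le T_J(x)$ and $e_k(x)<e_J(x)$. Also $e_J(x)<m$, since $T_J(x)\ge T_0$. By (3), $d_k(x)>d_J(x)\ge0$, which proves (b). $\Diamond$

**Lemma 2:** For every network trained on an unbalanced problem, there is an $i\in\{1,2\}$ such that all committed nodes have score at least $1.3r$ throughout $y_i+B$.

*Proof.* Suppose not. Then for $i=1,2$ there are a point $x_i\in y_i+B$ and a node $j_i$ with $e_{j_i}(x_i)<1.3r$. The box of $j_i$ lies in the open ball of radius $1.35r$ about $y_i$. These two balls are disjoint, so the nodes are distinct. Both boxes lie within $4.05r$ of $y$, so both nodes have label $f(y)$.

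Let $k=j_i$ be the older of the two nodes, and let $x$ be the point at which the other was born. Then $f(x)=f(y)$, and

$$e_k(x)\le e_k(x_i)+|x_i-x|<1.3r+(0.05+2.7+1.35)r=5.4r<\Gamma .$$

This bound also held at the time of the birth, because boxes only grow.

Every node $l$ with another label contains a point farther than $10r$ from $y$, so $e_l(x)>10r-4.05r>e_k(x)$. Match tracking therefore could not remove $k$ from the admissible nodes during that presentation. By Lemma 1(a), node $k$ was admissible and was preferred to the uncommitted node. Hence no node was born, a contradiction. $\Diamond$

Call a committed node a *seed node* if its box contains a seed $z$ and its label is $f(z)$. Every box has size at most $m(1-\rho)$, so all examples learned by a seed node are within that distance of $z$. By (U3), a seed node has size at most $r$.

For a family $\mathcal R$ of $M\ge1$ boxes, with scores and levels given by (2), define

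$$\Phi_{\mathcal R}(x)=\min\Big\{1.3r,\ \min_{j\in\mathcal R}\sigma_j(x)\Big\},$$

$$E_{\mathcal R}=(1.2r,\,1.3r)\setminus\bigcup_{j\in\mathcal R}\Big[h_j,\ h_j+\frac r{20M}\Big],\qquad V_{\mathcal R}=\Phi_{\mathcal R}^{-1}(E_{\mathcal R}). \tag{5}$$

Only boxes of size below $1.3r$ affect $\Phi_{\mathcal R}$. Since $r<m/12$, these boxes have $\kappa_j<2$. Thus $\Phi_{\mathcal R}$ is Lipschitz with constant $2/\lambda$.

**Lemma 3:** Let $\mathcal R$ consist of the boxes of $M$ nodes of a network trained on an unbalanced problem, and suppose that one of these is a seed node.

(a) For each $\xi\in B$, the function $t\mapsto\Phi_{\mathcal R}(\gamma(t)+\xi)$ starts at or below $1.2r$ and attains $1.3r$.

(b) $\mu(V_{\mathcal R})\ge v$.

(c) If $x\in V_{\mathcal R}$, then every $j\in\mathcal R$ of least score at $x$ has $d_j(x)>\lambda r/(40M)$.

*Proof.* The seed node has $s_j\le r$ and $\kappa_j\le12/11$. Its distance from $x_0+\xi$ is at most $\lambda r/10$. Its score there is therefore at most $(12/11)(r+r/10)=1.2r$. By Lemma 2, $\Phi_{\mathcal R}$ equals $1.3r$ at $y_1+\xi$ or at $y_2+\xi$. This proves (a).

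The set $E_{\mathcal R}$ has length at least $r/10-r/20=r/20$, and it lies in the range of the function in (a). A Lipschitz function increases the length of a set by at most its Lipschitz constant. Hence, writing $\chi$ for an indicator function,

$$\int_0^L\chi_{V_{\mathcal R}}(\gamma(t)+\xi)\,dt\ \ge\ \frac\lambda2\cdot\frac r{20}\qquad(\xi\in B).$$

Now integrate over $\xi\in B$. For each fixed $t$, the integral over $\xi$ is at most $\operatorname{vol}(V_{\mathcal R}\cap G)$. Thus

$$L\operatorname{vol}(V_{\mathcal R}\cap G)\ge\lambda r\operatorname{vol}(B)/40,$$

and (b) follows from (U1).

In (c), the score $\sigma_j(x)=h_j+\kappa_jd_j(x)/\lambda$ belongs to $E_{\mathcal R}$. Therefore $\kappa_jd_j(x)/\lambda>r/(20M)$, and the claim follows from $\kappa_j<2$. $\Diamond$

We can now prove the main theorem.

**Theorem 1:** Consider an unbalanced problem and a training set of size $n$. Let

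$$N_0=\frac{vn}{64\,m\ln(n+1)}.$$

With probability at least $1-2e^{-vn/16}$, the following statements hold simultaneously for all orders of presentation.

(a) If the training set contains a seed, then every steady state has more than $N_0$ active nodes.

(b) If a trained network has been presented with a seed and has at most $N_0$ committed nodes, then at least $vn/3$ training examples would each change its weights.

*Proof.* Let $\Omega$ be the following event: for every family $\mathcal R$ of at most $N_0$ boxes spanned by training examples, if $\mu(V_{\mathcal R})\ge v$, then $V_{\mathcal R}$ contains at least $vn/3$ training examples.

Each of the $2m$ face coordinates of such a box is a coordinate of a training example. A family of $M$ boxes is thus specified by a list of $2mM$ example indices. Fix a list with $M\le N_0$ and condition on the examples named in it, discarding the list if it does not define boxes. This determines $V_{\mathcal R}$. At least $n-2mM\ge3n/4$ examples remain independent draws from $\mu$.

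If $\mu(V_{\mathcal R})\ge v$, the number of these draws in $V_{\mathcal R}$ is binomial with mean at least $3vn/4$. Chernoff's bound states that a binomial variable with mean $u$ is at most $u/2$ with probability at most $e^{-u/8}$. So this number is below $vn/3$ with probability at most $e^{-3vn/32}$. The number of lists is at most

$$\sum_{1\le M\le N_0}(n+1)^{2mM}\le2e^{vn/32}.$$

It follows that $\Pr(\Omega)\ge1-2e^{-vn/16}$. Assume from now on that $\Omega$ occurs.

For (a), let $\mathcal A$ be the family of active boxes in a steady state. By Lemma 1, the first choice for the seed is a seed node, so Lemma 3 applies to $\mathcal A$. We claim that

$$\Phi_{\mathcal A}(x)\in\{1.3r\}\cup\{h_j:j\in\mathcal A\}\quad\text{for every training example }x. \tag{6}$$

Indeed, if $\Phi_{\mathcal A}(x)<1.3r$, then by Lemma 1 the first choice $J$ has the least score and contains $x$. Since $J$ is active, $\Phi_{\mathcal A}(x)=h_J$.

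By (5) and (6), $V_{\mathcal A}$ contains no training example. But $\mu(V_{\mathcal A})\ge v$, so $\Omega$ forces $A>N_0$.

For (b), let $\mathcal R$ contain all committed boxes. The node that learned the seed is a seed node. By Lemma 3(b) and $\Omega$, at least $vn/3$ examples lie in $V_{\mathcal R}$. Each would change the weights, by Lemma 3(c) and Lemma 1. $\Diamond$

Since $A\le n+1$, part (a) determines the growth of $A$ up to a factor of order $\ln n$. Part (b) shows that a network with fewer nodes is not even close to being steady.

### A. Dyadic Targets, Smooth Targets and Stray Examples

We will say that a problem *proliferates* if, for some $c>0$ and with probability tending to one, every steady state has $A\ge cn/\ln n$. The constant may depend on the problem and on the network parameters.

**Corollary 1:** Let $\rho\le5/8$ and $0<\alpha\le2m/3$. The indicator of $[0,1/16)^m$ proliferates under the uniform distribution. It also proliferates under a distribution that separates the two classes by a positive margin.

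*Proof.* Take $r=m/16$. The assumptions give $\Gamma\ge3m/8=6r$. The point $y=(7/8,\dots,7/8)$ is at distance $13r$ from the small cube. Let $G$ be the open unit cube, and take $x_0$ inside the small cube. The seeds have positive probability, so Theorem 1 applies.

For the second claim, remove the points with label 0 that lie within $\lambda r/40$ of the small cube, and use the uniform distribution on what remains. Let $G$ consist of the points of the open unit cube farther than $\lambda r/40$ from the small cube. This set is connected, since increasing a coordinate never reduces the distance to the small cube. Take $x_0\in G$ at distance $\lambda r/30$ from the small cube. The seeds again have positive probability. $\Diamond$

The construction in [3] approximates a real function $g$ by giving each dyadic interval of values its own B-side node. At resolution $k$, the labels are thus $\lfloor2^kg\rfloor$. These labels are often unbalanced.

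**Corollary 2:** Fix $\alpha>0$ and $\rho<1$, and let $\mu$ be uniform. Let $g\in C^2([0,1]^m)$ attain its maximum value $g^*$ only at an interior point $x^*$, where the Hessian is negative definite. Suppose that $g^*$ is normal in base two, as almost every real number is. Then the target $\lfloor2^kg\rfloor$ proliferates for a set of integers $k$ of positive lower density.

*Proof.* There are constants $c_1,c_2>0$ such that, throughout the cube, $g^*-g(x)\ge c_1|x-x^*|^2$ and every partial derivative of $g$ is at most $c_2|x-x^*|$ in absolute value.

Let $\delta=2^{-k}$ be small, and choose an interior point $y$ with $g^*-g(y)=\delta/2$. Put $r=c_3\sqrt\delta$. Within distance $10r$ of $y$, the function $g$ differs from $g(y)$ by at most

$$10r\,c_2\big(\sqrt{\delta/c_1}+10r\big).$$

This is less than $\delta/4$ for a sufficiently small constant $c_3>0$.

Let $\theta$ be the fractional part of $2^kg^*$, and suppose that

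$$0<\theta\le\theta_0=\min\{1/4,\ c_1c_3^2/(4m^2)\}.$$

Then every point within $10r$ of $y$ has label $\lfloor2^kg^*\rfloor-1$. In particular, $|x^*-y|>10r$. The top class is $\{x:g^*-g(x)\le\theta\delta\}$. It contains a neighborhood of $x^*$ and fits in a box of size $2m\sqrt{\theta\delta/c_1}\le r$.

For large $k$ we have $r\le\Gamma/6$, so Theorem 1 applies with $x_0=x^*$. By normality, the integers $k$ with $0<\theta\le\theta_0$ have density $\theta_0$. $\Diamond$

A small class may consist of one point. In that case, even tuning the vigilance to the data does not prevent polynomial growth.

**Corollary 3:** Fix $\alpha>0$. Take $n$ uniform examples with label 0, and add the center of the cube with label 1.

(a) This problem proliferates for every fixed $\rho<1$.

(b) There is a $c>0$ such that, with probability tending to one, every steady state at every vigilance $\rho\in[0,1]$ has $A\ge c\sqrt{n/\ln n}$.

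*Proof.* For every sufficiently small $r\le\Gamma/6$, the problem is unbalanced with $x_0$ at the center and $|y-x_0|=11r$. This gives (a). With a straight path and a ball $B$ of radius $\lambda r/20$, formula (4) gives $v=c'r^m$, where $c'$ depends only on $m$ and $\alpha$.

For (b), set $r=(\ln n/n)^{1/(2m)}$. The event $\Omega$ does not depend on $\rho$, and its probability tends to one. For large $n$, it gives the required bound simultaneously for all $\rho$ with $m(1-\rho)\ge6r$.

For all other $\rho$, every box has sides shorter than $6r$. Divide the unit cube into $\lfloor1/r\rfloor^m$ equal cubes. Since $nr^m=\sqrt{n\ln n}$, with probability tending to one each of these has an example in its interior. The active boxes cover the examples, and each meets at most $7^m$ of these interiors. Hence $A\ge7^{-m}\lfloor1/r\rfloor^m$, which again has order $\sqrt{n/\ln n}$. $\Diamond$

### B. Sharp Bounds in One Dimension

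On the line, the logarithm in Theorem 1 can be removed.

**Theorem 2:** Consider an unbalanced problem with $m=1$, and put $\ell=\lambda r/20$. With probability at least $1-e^{-p\ell n/4}$, if the training set contains a seed, then every steady state satisfies

$$A\ \ge\ \Big\lfloor\frac{p\,\ell\,n}{8\ln(6/\ell)}\Big\rfloor. \tag{7}$$

*Proof.* Call the right side $K$. We may assume $K\ge1$. Suppose that some steady state has $A<K$. The active levels divide $(1.2r,1.3r)$ into at most $K$ open intervals $(u,u')$, of total length $r/10$.

By Lemma 3(a), $\Phi_{\mathcal A}$ crosses each of these intervals between $x_0$ and $y$. Consider the first point where it reaches $u'$, and the last preceding point where it equals $u$. Between these points its values lie in $(u,u')$, so by (6) there is no training example between them. The two points are at least $\lambda(u'-u)/2$ apart. We obtain at most $K$ disjoint empty intervals in $G$, of total length at least $\ell$.

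Place a grid of mesh $\ell/(4K)$ on $[0,1]$, and keep the open grid cells contained in these intervals. At most $2K\cdot\ell/(4K)$ of length is lost, so the retained cells have total length at least $\ell/2$. They form at most $K$ runs, and so are determined by at most $2K$ grid points. The number of possible sets is at most

$$\Big(\frac{e(4K/\ell+1)}{2K}\Big)^{2K}\le(6/\ell)^{2K}\le e^{p\ell n/4}.$$

By (U1), each such set contains no training example with probability at most $e^{-p\ell n/2}$. A union bound completes the proof. $\Diamond$

For small $\alpha$, the bound (7) has order $\alpha n/\ln(1/\alpha)$. The next theorem shows that this order, including the logarithm, cannot be improved in general.

**Theorem 3:** Let $m=1$, $\rho=0$ and $n^{-1/3}\le\alpha\le(\ln n)^{-3}$. Take $n$ uniform examples from $(0,1/4]$ with label 0, and add the point $0$ with label 1. There are absolute constants $c,C>0$ such that, with probability tending to one, every steady state satisfies

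$$c\,\frac{\alpha n}{\ln(1/\alpha)}\ \le\ A\ \le\ C\,\frac{\alpha n}{\ln(1/\alpha)} .$$

*Proof.* The lower bound is Theorem 2 with $f=\chi_{\{0\}}$, $G=(0,1/4)$, $p=4$, $r=1/50$, $x_0=\lambda r/20$ and $y=0.22$. For the upper bound, put

$$K=\Big\lceil\frac{33\alpha n}{\ln(1/\alpha)}\Big\rceil,\qquad \omega=\frac1{4K},\qquad D=13\alpha\omega .$$

We will show that $A=O(K)$. For large $n$ we have $2\omega\le\alpha$ and $D\le\ln(1/\alpha)/(10n)$.

*Step 1: Properties of the sample.* Divide $[0,1/4]$ into $K$ cells of length $\omega$. Each cell contains $\lfloor1/(13\alpha)\rfloor$ disjoint open intervals of length $D$. Each interval is empty with probability

$$(1-4D)^n\ge e^{-5nD}\ge\sqrt\alpha.$$

Multinomial counts are negatively associated [15]. In particular, the probability that several disjoint intervals are all occupied is at most the product of their separate probabilities of being occupied. A given cell therefore has no empty interval of length $D$ with probability at most

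$$\exp\big(-\sqrt\alpha\,\lfloor1/(13\alpha)\rfloor\big)\le\exp\big(-(\ln n)^{3/2}/14\big).$$

Since $K\le n$, with probability tending to one every cell contains such an interval. Choose one in each cell. The chosen intervals split the examples with label 0 into consecutive *blocks*. Each block has diameter at most $2\omega$, distinct blocks are at least $D$ apart, and any $i$ consecutive cells meet at most $i+1$ blocks.

Let $q_1=\lambda$ and $q_2=4\lambda^2$. Let $H$ be the union of $[0,q_2]$ and the two intervals $[q_i-2\omega,q_i+2\omega]$. The expected number of examples in $H$ is $O(\alpha^2n+n/K)=o(K)$. By Markov's inequality, with probability tending to one there are at most $K$ of them. The rest of the proof is deterministic.

*Step 2: Where nodes are born.* The only node with label 1 has box $\{0\}$; call it $Z$. All other committed nodes will be called 0-nodes. For every committed node and every example, $e_j(x)\le1/4<\Gamma$ and $\kappa_j\le4/3$. Once a committed node exists, the first choice is therefore committed.

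If $Z$ is the first choice for an example $x>0$, then a new node is born. Otherwise the proof of Lemma 1(b) would give a node $k$ with $d_k(x)>x$ and $e_k(x)<x$, which is impossible. It follows that a 0-node grows only when it is the first choice.

It also follows that, when a 0-node is born at $x$, every older 0-node $k$ has score at least that of $Z$, which is $x/\lambda$. Thus

$$x\le\tfrac43\big(d_k(x)+\lambda s_k\big). \tag{8}$$

Consider the 0-nodes whose final boxes lie in $[0,t]$ and whose birth points lie in $(4\lambda t,t]$. If $x$ is one of these birth points and $x'$ is an earlier one, then (8) gives

$$|x-x'|\ge 3x/4-\lambda t>x/2.$$

Any two of the birth points thus differ by a factor of at least $3/2$, and there are $O(\ln n)$ of them.

Apply this first with $t=1/4$ and then with $t=\lambda$. Apart from $O(\ln n)$ exceptions, the final box of every 0-node contains $q_1$, contains $q_2$, or lies in $[0,q_2]$.

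A box that contains $q_i$ and has both ends in one block lies in $H$. At most $K$ active boxes lie in $H$, since each is the first choice for a different example in $H$. It remains to count the active boxes that contain $q_1$ or $q_2$ and have their ends in different blocks.

*Step 3: At most one 0-node has its ends in a given pair of distinct blocks.* Suppose that two final boxes both have their left end in a block $P$ and their right end in a different block $Q$. Let $j$ be the later of the two nodes to contain examples from both blocks, and let $k$ be the other. Consider the presentation at which $j$ achieves this. Assume that it does so by learning $x\in Q$; the case $x\in P$ is symmetric.

Just before this presentation, both left ends are in $P$, the right end of $R_k$ is in $Q$, and the right end of $R_j$ is in a block before $Q$. Therefore

$$d_k(x)\le2\omega,\qquad d_j(x)-d_k(x)\ge D,\qquad |e_j(x)-e_k(x)|\le4\omega .$$

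Since $j$ is the first choice, (3) gives

$$1+6.5\,\omega\ \le\ 1+\frac D{\alpha+2\omega}\ \le\ \frac{\alpha+d_j(x)}{\alpha+d_k(x)}\ \le\ \frac{1-e_j(x)}{1-e_k(x)}\ \le\ 1+\frac{16}3\,\omega .$$

This is a contradiction.

*Step 4: Counting.* Fix $q\in\{q_1,q_2\}$. Consider the 0-nodes whose final boxes $[a_j,b_j]$ contain $q$ and which are the first choice for some example $x\ge q$. Order them by size, breaking ties by index.

Suppose that $j$ precedes $k$, and that $k$ is the first choice for $x\ge q$. Then $x\notin R_j$, since otherwise $j$ would be preferred. Hence $b_j<x\le b_k$. Both $s_j$ and $b_j$ are therefore nondecreasing along the order, and the pair $(\lfloor s_j/\omega\rfloor,\lfloor b_j/\omega\rfloor)$ takes at most $2K+1$ values.

Each value confines $b_j$ to one cell and $a_j=b_j-s_j$ to two adjacent cells. It thus allows at most six pairs of blocks. By Step 3, at most $6(2K+1)$ of these nodes have their ends in different blocks. The same argument applies to first choices for examples $x\le q$.

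Adding all the counts gives $A=O(K+\ln n)=O(K)$. $\Diamond$

### C. On-Line Learning

In on-line learning, each example is presented once and no steady state is sought. The same mechanism still forces polynomial growth.

**Theorem 4:** Consider an unbalanced problem. Present independent draws $X_1,X_2,\dots$ from $\mu$, once each. Assume that the seeds have positive probability, or that one seed is inserted at a fixed time. Let $N_n$ be the number of committed nodes after $n$ draws. Then, almost surely,

$$\liminf_{n\to\infty}\frac{N_n}{\sqrt n}\ \ge\ \sqrt{\frac{\lambda rv}{80m}} .$$

The same lower bound holds for the number of examples on which the network gives a wrong prediction or no prediction.

*Proof.* Let $\mathcal R_t$ be the family of committed boxes just before $X_t$ is presented. Let $\zeta_t$ indicate the event $X_t\in V_{\mathcal R_t}$, with $\zeta_t=0$ if the family is empty.

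Almost surely, a seed is presented at some finite time. From then on, Lemma 3(b) shows that the conditional expectation of $\zeta_t$ given the past is at least $v$. The strong law for bounded martingale differences gives

$$\liminf_{n\to\infty}\frac1n\sum_{t\le n}\zeta_t\ge v\quad\text{almost surely.}$$

Now consider the sum $W=\sum_j(m+s_j)$ over the committed nodes. It never decreases, and it is at most $2mN_n$ at time $n$. Committing a node increases it by $m$. By Lemma 3(c) and Lemma 1, each time $t\le n$ after the seed with $\zeta_t=1$ increases $W$ by at least $\lambda r/(40N_n)$. Consequently,

$$2mN_n\ \ge\ \frac{\lambda r}{40N_n}\,(v-o(1))\,n .$$

This is the stated bound. The last claim holds because a node is committed only when the first choice is uncommitted or has the wrong label. $\Diamond$

Theorem 4 applies to the margin problem of Corollary 1. On that problem, Hart's condensed nearest neighbor rule [16] makes only a bounded number of errors, because the points it stores are separated from one another by at least the margin. Theorem 4 also bounds the number of committed nodes for any off-line procedure that begins with one complete pass in random order, whatever its stopping rule.

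## IV. Concluding Remarks

In this paper we have shown that the networks Fuzzy ARTMAP can represent may be far smaller than any steady state it can learn. On an unbalanced problem, fast learning with a fixed positive choice parameter settles only after creating almost linearly many categories. Neither a better presentation order nor the pruning of unused nodes avoids this, and neither noise nor class overlap is needed. The effect already occurs on the line, so it is distinct from the curse of dimensionality discussed in [3].

The choice parameter is often treated as a small constant that serves to break ties. In the setting of Theorem 3, it determines the number of active categories per training example, which has order $\alpha/\ln(1/\alpha)$. This suggests why the effect is easy to miss with a small $\alpha$ and a moderate amount of data. It also suggests that $\alpha$ should decrease as the training set grows. The constants in our lower bounds tend to zero with $\alpha$, and we make no claim about the limit $\alpha\to0^+$.

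Three questions remain open. We do not know whether the logarithm in Theorem 1 is needed when $m\ge2$. We have not proved an upper bound matching Theorem 4. Finally, Definition 1 requires classes of quite different extent, and we do not know whether a random presentation order produces the same growth whenever two classes touch.
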